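# When Two Moment Estimators Agree: Blind Spots of the Bootstrap Choice of the Sample Fraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The double bootstrap chooses the number of order statistics for the moment estimator of the extreme-value index $\gamma$ by comparing it with a second estimator built from three moments. We ask whether the two can have the same non-zero population bias at every level. They can if and only if $\gamma<1$. On our examples with $\gamma\ne0$ the bootstrap turns a polynomial rate of convergence into a logarithmic one. For every $\gamma<0$ the same happens with each regular second estimator that is an algebraic function of the three moments. We construct an explicit transcendental one that is free of this defect for $\gamma\notin\{0,1\}$. For these $\gamma$ it makes the double bootstrap optimal on the differentiable domain of attraction, provided the bias is asymptotic to a negative power. The second order parameter may equal $\gamma$, a case excluded in the original treatment.

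*Key words & phrases:* Moment estimator, double bootstrap, bias, optimal sample fraction.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent, with a distribution function $F$ that has a positive right end point and lies in the domain of attraction $D(G_\gamma)$. Write $X_{n,1}\le\dots\le X_{n,n}$ for the order statistics and

$$M^{(j)}=M^{(j)}_n(k):=\frac1k\sum_{i=0}^{k-1}(\log X_{n,n-i}-\log X_{n,n-k})^j .$$

The moment estimator of Dekkers et al. (1989) is

$$\hat\gamma_{n,2}(k):=M^{(1)}+1-\frac12\Big(1-\frac{(M^{(1)})^2}{M^{(2)}}\Big)^{-1}.\tag{1.1}$$

The best $k$ depends on its unknown bias (Dekkers and de Haan (1993)). Draisma et al. (1999), henceforth DHPP, introduce the second estimator

$$\hat\gamma_{n,3}(k):=\sqrt{M^{(2)}/2}+1-\frac23\Big(1-\frac{M^{(1)}M^{(2)}}{M^{(3)}}\Big)^{-1}\tag{1.2}$$

and bootstrap the difference. The bias of (1.1) is thus read off from its disagreement with (1.2). This suggests a question: *can the two estimators agree at every level and both be wrong?*

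We show that they can exactly when $\gamma<1$. For $\gamma<0$ no other regular algebraic function of $M^{(1)},M^{(2)},M^{(3)}$ avoids this, but an explicit transcendental function does. The same analysis explains the case in which the second order parameter of the log-quantile function equals $\gamma$. DHPP exclude that case, observe that it contains most standard distributions with $\gamma<0$, and ask for a clarification. It turns out that their method misses the optimal order of $k$ even for the uniform distribution. With the new second estimator it finds the optimal $k$ there.

The bootstrap scheme comes from Hall (1990) and Danielsson et al. (2001). For Hill's estimator, other selection rules are given by Drees and Kaufmann (1998), Boucheron and Thomas (2015) and Lederer et al. (2025); Belzile and Davison (2026) review the field. It is known that the leading bias constant of (1.1) vanishes for special parameter values (de Haan and Ferreira (2006), Section 3.5). Our concern is different: a bias that is present and cannot be seen. Like Segers (2002) for Hill's estimator, we work with the bias function itself rather than with a second order condition. We know of no earlier study of exact agreement of (1.1) and (1.2).

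Section 2 sets up the problem. Section 3 contains the results on agreement and Section 4 those on the bootstrap. The proofs are in Section 5, and Section 6 treats the uniform distribution.

## 2 Outline

Let $U$ be the left-continuous inverse of $1/(1-F)$. Put $\gamma_+=\gamma\vee0$ and $\gamma_-=\gamma\wedge0$. We write $F\in D_{\rm dif}(G_\gamma)$ if $U$ is eventually differentiable and $U'$ is regularly varying with index $\gamma-1$ (Pickands (1986)). The population version of $M_n^{(j)}(k)$ at the level $t=n/k$ is

$$m_j(t):=\int_1^\infty(\log U(tx)-\log U(t))^j\,x^{-2}\,dx .$$

Inserting these moments in (1.1) and (1.2) gives functions $\gamma_2(t)$ and $\gamma_3(t)$. We call

$$B(t):=\gamma_2(t)-\gamma$$

the *bias*. Theorem 4.1 justifies the name.

Convenient coordinates for three moments are

$$\sigma:=\sqrt{m_2-m_1^2},\qquad \xi:=\frac12-\frac{m_1^2}{2\sigma^2},\qquad S:=\frac{m_3-3m_1m_2+2m_1^3}{\sigma^3}.$$

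Throughout $\nu:=\sqrt{1-2\xi}$ and $m:=m_1=\sigma\nu$. Then

$$\gamma_2=g:=\xi+\sigma\nu,\qquad \gamma_3=\sigma\sqrt{1-\xi}+\frac13-\frac{4(1-\xi)\nu}{3(S+2\nu)}.\tag{2.1}$$

Let $S_0(\xi):=2(1+\xi)\nu/(1-3\xi)$, the skewness of the generalized Pareto law with index $\xi$. As $t\to\infty$, the triple $(\sigma,\xi,S)$ tends to $P_\gamma:=(\gamma_+,\gamma_-,S_0(\gamma_-))$.

A *second estimator* is a function $\Gamma(\sigma,\xi,S)$, applied to the sample moments. We call $F\in D(G_\gamma)$ a **blind spot** of $\Gamma$ if, for all large $t$, the population value of $\Gamma$ equals $\gamma_2(t)$ while $B(t)\ne0$.

The double bootstrap with second estimator $\Gamma$ runs as follows.

*Step 1:* Fix $\epsilon\in(0,1/2)$ and put $n_1=[n^{1-\epsilon}]$, $n_2=[n_1^2/n]$. Let $D^*(k)$ be the value of $g-\Gamma$ on the top $k+1$ order statistics of a resample of size $N$, and $0$ where this is undefined. Put

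$$Q(N,k):=\mathrm E\{D^*(k)^2\,\mathbf 1(|D^*(k)|\le1)\mid X_1,\dots,X_n\}.$$

This is the truncation of DHPP with $\delta=1/2$.

*Step 2:* For $i=1,2$, let $k_i^*$ minimize $Q(n_i,k)$ over $\log n_i\le k\le n_i/\log n_i$.

*Step 3:* With a correction factor $C_n$, put

$$\hat\rho_n:=\frac{\log k_1^*}{2\log k_1^*-2\log n_1},\qquad \hat k_0:=\Big[\frac{(k_1^*)^2}{k_2^*}\,C_n^{1/(1-2\hat\rho_n)}\Big].$$

DHPP take $C_n=V^2r^2/\bar V^2$, evaluated at $\hat\rho_n$ and a consistent estimator $\hat\gamma_n$. Here $V^2(\gamma)$ and $\bar V^2(\gamma)$ are the asymptotic variances of (1.1) and of the difference of (1.1) and (1.2). They are positive and continuous, and for $\gamma>0$ they equal $1+\gamma^2$ and $(1+\gamma^2)/4$. The ratio $r$ of the bias constants is $1-\sqrt{(1-\gamma)/(1-2\gamma)}$ if $\rho<\gamma<0$. In their other cases it is

$$R(\gamma,\rho):=\frac{-\rho(1-\gamma_-)}{2(1-2\gamma_-)(1-3\gamma_--\rho)}.$$

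Our method rests on one observation. As functions of $\log t$, the coordinates $\sigma$ and $S$ satisfy two differential equations driven by $\xi$. Agreement of two estimators is one more relation between the three coordinates, and it closes the system.

## 3 Main results on agreement

For $\gamma<0$ define

$$c(\gamma):=1-\frac{2(1-4\gamma)\sqrt{1-2\gamma}}{(1-\gamma)(\sqrt{1-2\gamma}+\sqrt{1-\gamma})}.$$

This is negative, since $1-4\gamma>1-2\gamma>1-\gamma$.

**Theorem 3.1.** *(i) For every $\gamma<1$ the estimator (1.2) has a blind spot $F\in D_{\rm dif}(G_\gamma)$ with $\gamma_2(t)=\gamma_3(t)$ for all $t\ge1$. As $t\to\infty$, with a constant $C\neq0$,*

$$B(t)\sim\begin{cases}c(\gamma)\,m_1(t)\sim Ct^{\gamma}&\text{if }\gamma<0,\\[2pt] -\frac{13}{8}(\log t)^{-2}&\text{if }\gamma=0,\\[2pt] Ct^{-j\gamma/(1-\gamma)}&\text{if }0<\gamma<1.\end{cases}$$

*Here $j=2$, except that $j$ is an integer larger than $2$ if $\gamma=(21-\sqrt{129})/12$.*

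*(ii) If $\gamma\ge1$, $F\in D(G_\gamma)$ and $\gamma_2(t)=\gamma_3(t)$ for all large $t$, then $U(t)=Ct^\gamma$ for all large $t$. So there is no blind spot.*

One may suspect that (1.2) was an unlucky choice. Call $\Gamma$ *regular* at $\gamma<0$ if

- it is real analytic near $P_\gamma$;
- it is consistent, that is, $\Gamma(0,\xi,S_0(\xi))=\xi$ for $\xi$ near $\gamma$;
- it really uses the third moment, that is, $\partial_S\Gamma(P_\gamma)\ne0$.

**Theorem 3.2.** *Let $\gamma<0$. Suppose that $\Gamma$ is regular at $\gamma$ and is an algebraic function of the three moments. Then $\Gamma$ has a blind spot in $D_{\rm dif}(G_\gamma)$, with $B(t)\sim Ct^{j\gamma}$ for some $C\ne0$ and some integer $j\ge1$.*

The word "algebraic" cannot be dropped. Put $p(x):=(1+x)(1-g-x)/(1-2x)$ and

$$S_*:=\begin{cases}\displaystyle\frac{2\nu}{|\xi|}\int_0^1\theta^{2-1/g}\Big(\frac{g-\theta m}{\xi}\Big)^{1/g-2}p(g-\theta m)\,d\theta&\text{if }g<0,\\[10pt] \displaystyle\frac{2\nu}{m}\int_0^1\theta^{1/g-2}\Big(\frac{g-\theta\xi}{m}\Big)^{2-1/g}p(\theta\xi)\,d\theta&\text{if }0<g<1,\\[10pt] 2+6(g-\sigma)&\text{otherwise.}\end{cases}$$

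This depends on the first two moments only. Near the limit point, the first two lines give the skewness that the log-excesses would have if the moment estimator were exactly unbiased. Define

$$\Gamma_*:=g-\frac{S_*-S}{\lambda(\xi)},\qquad \lambda(\xi):=\frac{12(1-\xi)\nu}{(1-3\xi)^2},$$

and let $\Delta_*(t)$ be the population value of $g-\Gamma_*$.

**Theorem 3.3.** *Let $F\in D(G_\gamma)$ with $\gamma\notin\{0,1\}$.*

*(i) $\Delta_*(t)=0$ for all large $t$ if and only if $B(t)=0$ for all large $t$.*

*(ii) If $t^{-\rho}B(t)\to b\in\mathbb R$ for some $\rho<0$, then $t^{-\rho}\Delta_*(t)\to R(\gamma,\rho)\,b$.*

*Remark 3.1.* For $\gamma<0$ the choice of $S_*$ is forced. If a regular $\Gamma$ has no blind spot at $\gamma$, the proof of Theorem 3.2 produces a distribution with $\Gamma=g=\gamma$ at all levels. By Theorem 3.3(i), $\Gamma$ then agrees with $g$ along the curve $\{g=\gamma,\ S=S_*\}$ for small $\sigma>0$.

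In the case excluded by DHPP, the two sources of bias in (1.1) both have the order of $m_1(t)$. The next result shows what their statistic then measures.

**Corollary 3.1.** *Let $F\in D(G_\gamma)$ with $\gamma<0$. Suppose $m_1(t)\sim Ct^\gamma$ and $B(t)/m_1(t)\to\beta\in\mathbb R$. Then*

$$\frac{\gamma_2(t)-\gamma_3(t)}{m_1(t)}\to R(\gamma,\gamma)\,(\beta-c(\gamma)).$$

## 4 Main results for the bootstrap

Throughout this section $F\in D_{\rm dif}(G_\gamma)$ and $\gamma\ne0$. Let $\Psi(\sigma,\xi,S)$ be twice continuously differentiable near $P_\gamma$, with $\Psi(P_\gamma)=0$. Write $\Psi[t]$ for its population value at level $t$ and $\hat\Psi_n(k)$ for its sample value. Let $V_\Psi^2$ be the delta-method variance, given in (5.11) below. The first result needs no second order condition.

**Theorem 4.1.** *Suppose $V_\Psi^2>0$, $N\to\infty$ and $N=O(n^{1-\epsilon})$ for some $\epsilon>0$. Define $Q$ with $\Psi$ in place of $g-\Gamma$. Then*

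$$\max_{\log N\le k\le N/\log N}\Big|\frac{Q(N,k)}{V_\Psi^2/k+\Psi[N/k]^2}-1\Big|\to0\quad\text{in probability.}$$

*The same limit holds with $N=n$ if $Q$ is replaced by $\mathrm E\{\hat\Psi_n(k)^2\mathbf 1(|\hat\Psi_n(k)|\le1)\}$.*

Let $k_0(n)$ minimize the last expression for $\Psi=g-\gamma$ over $\log n\le k\le n/\log n$. This is the optimal number of order statistics for the moment estimator. Suppose that

$$B(t)\sim bt^\rho,\qquad b\ne0,\quad\rho<0.\tag{4.1}$$

Minimizing $V^2/k+b^2(n/k)^{2\rho}$ gives

$$k_0(n)\sim\Big(\frac{V^2(\gamma)}{-2\rho b^2}\Big)^{1/(1-2\rho)}n^{-2\rho/(1-2\rho)}.\tag{4.2}$$

The error at $k_0(n)$ is of order $n^{\rho/(1-2\rho)}$.

**Theorem 4.2.** *Let $F$ be a blind spot from Theorem 3.1 with $\gamma\ne0$, or one from Theorem 3.2, so that (4.1) holds. Run the double bootstrap with the corresponding $\Gamma$ and any factor with $\log C_n=O_p(1)$; the factor of DHPP is one of these. Put $L:=(1-\epsilon)^2/(1-2\epsilon)$. Then, in probability,*

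$$\frac{\hat k_0}{n/\log n}\to\frac1L\qquad\text{and}\qquad\frac{\hat\gamma_{n,2}(\hat k_0)-\gamma}{(\log n)^{\rho}}\to bL^{\rho}.$$

The difficulty is not confined to exact blind spots.

**Corollary 4.1.** *Assume also the conditions of Corollary 3.1, with $\beta\notin\{0,c(\gamma)\}$, and use the second estimator (1.2). Then, in probability,*

$$\frac{(k_1^*)^2/k_2^*}{k_0(n)}\to\Big(\frac{\bar V^2(\gamma)\,\beta^2}{V^2(\gamma)R^2(\gamma,\gamma)\,(\beta-c(\gamma))^2}\Big)^{1/(1-2\gamma)}.$$

So the correction that is needed depends on $\beta$, which Step 3 does not estimate. With $\Gamma_*$ this parameter disappears, and one formula serves in all cases.

**Theorem 4.3.** *Let $F\in D_{\rm dif}(G_\gamma)$ with $\gamma\notin\{0,1\}$, and assume (4.1). Run the double bootstrap with $\Gamma_*$ and*

$$C_n=V^2(\hat\gamma_n)R^2(\hat\gamma_n,\hat\rho_n)/\bar V^2(\hat\gamma_n),$$

*where $\hat\gamma_n$ is any consistent estimator. Then $\hat k_0/k_0(n)\to1$ in probability.*

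*Remark 4.1.* One can also avoid blind spots by comparing one estimator at two levels, as DHPP do for Pickands' estimator; see also Gomes and Oliveira (2001). Indeed, $\gamma_2(2t)\equiv\gamma_2(t)$ forces $B\equiv0$. Our results concern two estimators at the same level.

## 5 Proofs

Put $s=\log t$ and $f(s)=\log U(e^s)$. From now on a prime on a function of $s$ denotes $d/ds$, and $W$ is a standard exponential variable. We shall use

$$S_1(\xi):=\frac{dS_0}{d\xi}=\frac{6(1-\xi)^2}{\nu(1-3\xi)^2},\qquad S_0(\xi)=2+6\xi+15\xi^2+O(\xi^3).$$

We begin with four lemmas.

**Lemma 5.1.** *If $F\in D(G_\gamma)$, then $(\sigma,\xi,S)\to P_\gamma$. For large $s$, the functions $\sigma$ and $S$ are locally Lipschitz, $\xi$ is left-continuous with only upward jumps, and almost everywhere*

$$\sigma'=\sigma\xi,\qquad S'=(1-3\xi)(S-S_0(\xi)).\tag{5.1}$$

*Proof.* There is a positive function $q(s)\to\gamma_+$ such that $(f(s+u)-f(s))/q(s)$ tends to $(e^{\gamma_-u}-1)/\gamma_-$ and is eventually at most $Ce^{u/4}$ for $u\ge0$ (de Haan and Ferreira (2006), Section 3.5 and Theorem B.2.18). Dominated convergence gives the first claim.

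Let $\mu$, $v=\sigma^2$ and $\kappa=\sigma^3S$ be the mean, variance and third central moment of $f(s+W)$. Then $m=\mu-f$. Differentiating $\mathrm Ef(s+W)^j=e^s\int_s^\infty f(u)^je^{-u}du$ gives

$$\mu'=m,\qquad v'=v-m^2,\qquad\kappa'=\kappa+m^3-3mv.\tag{5.2}$$

Inserting $m=\sigma\nu$ yields (5.1). Finally, $m=\mu-f$ is left-continuous and jumps only downward. □

**Lemma 5.2.** *Let $\mathcal S(\sigma,\xi)$ be analytic near $(\gamma_+,\gamma_-)$, with value $S_0(\gamma_-)$ and partial derivative $\mathcal S_\xi\ne0$ at that point. If $F\in D(G_\gamma)$ and $S=\mathcal S(\sigma,\xi)$ for large $s$, then eventually*

$$\sigma'=\sigma\xi,\qquad\mathcal S_\xi\,\xi'=(1-3\xi)(\mathcal S-S_0(\xi))-\sigma\xi\,\mathcal S_\sigma.\tag{5.3}$$

*Conversely, take a solution of (5.3) with $\sigma>0$ that tends to $(\gamma_+,\gamma_-)$. After a shift of $s$, the triple $(\sigma,\xi,\mathcal S(\sigma,\xi))$, $s\ge0$, is that of some $F\in D_{\rm dif}(G_\gamma)$.*

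*Proof.* By the implicit function theorem $\xi$ is an analytic function of $(\sigma,S)$. So (5.3) follows from (5.1).

For the converse put $m=\sigma\nu$ and define $f$ by $f'=m-m'$. By (5.3) we have $\xi'\to0$, so $m'/m=\xi-\xi'/\nu^2\to\gamma_-$. Hence $f'\sim(1-\gamma_-)m$, and after a shift $f'>0$ on $[0,\infty)$. Moreover $f'\to\gamma_+$, and $f'(\log t)$ is regularly varying with index $\gamma_-$. Therefore $U(t)=e^{f(\log t)}$ belongs to an $F\in D_{\rm dif}(G_\gamma)$.

The functions $m$, $\sigma^2$ and $\sigma^3\mathcal S$ are bounded. They satisfy $m'=m-f'$ and the last two equations of (5.2). The true mean excess, variance and third central moment of this $F$ have the same properties. For each of the three equations in turn, the difference of the two solutions is a bounded solution of $y'=y$, so it vanishes. □

For $\gamma\ne1$ we may use $(g,\sigma)$ as coordinates near $(\gamma,\gamma_+)$, because $\partial g/\partial\xi=1-\sigma/\nu$ equals $1-\gamma_+$ there. Along a curve on which $g$ is constant, (5.1) becomes

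$$\sigma\xi\,\partial_\sigma S=(1-3\xi)(S-S_0(\xi))\qquad(g\text{ fixed}).\tag{5.4}$$

**Lemma 5.3.** *(i) If $g<1$ and $g\ne1/2$, then (5.4) has no algebraic solution.*

*(ii) Let $\gamma<1$, $\gamma\ne0$. Then $S_*(g,\sigma)$ is analytic near $(\gamma,\gamma_+)$ and solves (5.4). At that point $S_*=S_0(\gamma_-)$ and $\partial_gS_*=S_1(\gamma_-)$. If $\gamma>0$, also $\partial_\sigma S_*=-6$.*

*Proof.* Use $m$ as the variable, so that $\xi=g-m$ and $\sigma=m/\nu$. Then $d\log\sigma/dm=(1-g-\xi)/(m\nu^2)$. For $\kappa=\sigma^3S$, equation (5.4) reads

$$\frac{m\xi(1-2\xi)}{1-g-\xi}\,\frac{d\kappa}{dm}=\kappa-\frac{2(1+\xi)m^3}{1-2\xi}.\tag{5.5}$$

(i) Put $z=1-2\xi$. At $z=0$ we have $m=m_0:=g-\frac12\ne0$, and near this point (5.5) takes the form

$$z(1+O(z))\frac{d\kappa}{dz}+\kappa=3m_0^3z^{-1}(1+O(z)).$$

An algebraic solution would have a Puiseux expansion at $z=0$ that satisfies the same equation. Let $Az^r$ be its leading term. If $r\ne-1$, the left side has exact order $z^r$. If $r=-1$, the left side is $o(z^{-1})$. Both are impossible.

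(ii) The homogeneous part of (5.5) has the solution $w(m)=m^{1/g}|\xi|^{1-1/g}/(1-2\xi)$. Variation of constants gives the solution

$$\kappa=2w(m)\int_m^{g_+}x^{2-1/g}\,\frac{|g-x|^{1/g-1}}{g-x}\,p(g-x)\,dx .$$

Substitute $x=\theta m$ if $g<0$, and $x=g-\theta\xi$ if $0<g<1$. This gives $\kappa=\sigma^3S_*$. The exponent of $\theta$ in each integral defining $S_*$ exceeds $-1$, so the integral is analytic near the point in question.

If $g<0$, then (5.4) at $\sigma=0$ gives $S_*(g,0)=S_0(g)$, and the claims follow.

If $0<g<1$, then $\xi=0$ at $\sigma=g$, and (5.4) gives $S_*(g,g)=2$. Hence $\partial_\sigma S_*=-\partial_gS_*$ there. Differentiate (5.4) in $g$ at this point, where $\partial_g\xi=1/(1-g)$. We get $g\,\partial_\sigma S_*=(1-g)\,\partial_gS_*-6$, so $\partial_gS_*=6=S_1(0)$. □

Write $X_i=U(e^{W_i})$, with $W_i$ independent standard exponential. For $u>0$, let $\tau_n(u)$ be the $\lceil ne^{-u}\rceil$-th largest of $W_1,\dots,W_n$. Given the sample, a bootstrap observation is distributed as $U(e^{\tau_n(W)})$. For $F\in D_{\rm dif}(G_\gamma)$ define

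$$Z_s:=\frac{f(s+W)-f(s)}{f'(s)},\qquad Z_{n,s}:=\frac{f(\tau_n(s+W))-f(\tau_n(s))}{f'(s)},\qquad Z:=\frac{e^{\gamma_-W}-1}{\gamma_-},$$

where $Z=W$ if $\gamma>0$. Let $\mathrm E^*$ denote expectation given the sample.

**Lemma 5.4.** *Let $F\in D_{\rm dif}(G_\gamma)$, $\gamma\ne0$. Then $\mathrm EZ_s^j\to\mathrm EZ^j$ for all $j$. There are constants $s_1$ and $K_j$ such that, on events of probability tending to one,*

$$|\mathrm E^*Z_{n,s}^j-\mathrm EZ_s^j|\le K_j(\log n)^j\sqrt{e^s/n}\qquad\text{for }s_1\le s\le\log n-3\log\log n.$$

*Proof.* If $\gamma>0$, then $f'\to\gamma$. If $\gamma<0$, then $f'(\log t)$ is regularly varying with index $\gamma$. In both cases $f'(s+u)/f'(s)\to e^{\gamma_-u}$, and for large $s$ this ratio is bounded uniformly in $u\ge-1$. So $0\le Z_s\le CW$, and the first claim follows.

By Rényi's representation the $i$-th largest of the $W_1,\dots,W_n$ is $T_i=\sum_{l=i}^ne_l/l$, with $e_l$ independent standard exponential. Its mean is within $1/i$ of $\log(n/i)$. Since $\mathrm Ee^{\theta(e_l-1)}\le e^{\theta^2}$ for $|\theta|\le1/2$,

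$$\mathrm E\exp\{\pm\tfrac12\sqrt i\,(T_i-\mathrm ET_i)\}\le e^{1/2}.\tag{5.6}$$

A union bound shows that, with probability tending to one, $|T_i-\log(n/i)|\le5\log n/\sqrt i$ for all $i$. Using $\log(1+1/y)\le y^{-1/2}$ for the rounding, we then have for all $u>0$

$$|\tau_n(u)-u|\le6\log n\,\sqrt{e^u/n},\qquad\tau_n(u)\le u+5\log n.$$

In the stated range $\tau_n(s)\ge s-1$ for large $n$. Hence

$$0\le Z_{n,s}\le C(W+\log n),\qquad|Z_{n,s}-Z_s|\le C\log n\,\sqrt{e^s/n}\;e^{W/2}.$$

The result follows because $\mathrm E\{(W+\log n)^{j-1}e^{W/2}\}=O((\log n)^{j-1})$. □

**Proof of Theorem 3.1.** Solving $\gamma_2=\gamma_3$ for $S$ in (2.1) gives $S=\mathcal S(\sigma,\xi)$, where

$$\mathcal S=S_0(\xi)+\frac{12(1-\xi)\nu\,d}{(1-3\xi)(1-3\xi-3d)},\qquad d:=\sigma(\nu-\sqrt{1-\xi})=\frac{-\sigma\xi}{\nu+\sqrt{1-\xi}}.\tag{5.7}$$

Near $\xi=0$ this expands as

$$\mathcal S-S_0=-6\sigma\xi\big(1+\tfrac{19}4\xi-\tfrac32\sigma\xi\big)+O(\xi^3),$$

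$$\mathcal S=2+6(1-\sigma)\xi+\big(15-\tfrac{57}2\sigma+9\sigma^2\big)\xi^2+O(\xi^3).\tag{5.8}$$

At $(\gamma_+,\gamma_-)$ the derivative $\mathcal S_\xi$ equals $S_1(\gamma)$ if $\gamma\le0$ and $6(1-\gamma)$ if $\gamma\ge0$. So Lemma 5.2 applies for $\gamma\ne1$. Since $\mathcal S-S_0$ is divisible by $\sigma\xi$, the system (5.3) is

$$\sigma'=\sigma\xi,\qquad\xi'=\sigma\xi\,h(\sigma,\xi),\tag{5.9}$$

with $h$ analytic. From (5.7) and (5.8),

$$h(0,\xi)=\frac{-2(1-4\xi)\nu^2}{(1-\xi)(\nu+\sqrt{1-\xi})},\qquad h\,\mathcal S_\xi=-6\big(1+\tfrac34\xi-\tfrac32\sigma\xi\big)+O(\xi^2).$$

In particular $h(\sigma,0)=-1/(1-\sigma)$.

(i) Let $\phi$ be the analytic solution of $d\phi/d\sigma=h(\sigma,\phi)$ with $\phi(\gamma_+)=\gamma_-$. Put $\xi=\phi(\sigma)$ and solve $\sigma'=\sigma\phi(\sigma)$, starting slightly above $\gamma_+$. This solves (5.9), and

- $\sigma\sim Ct^\gamma$ if $\gamma<0$;
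- $\sigma\sim1/\log t$ if $\gamma=0$;
- $\sigma-\gamma\sim Ct^{-\gamma/(1-\gamma)}$ if $0<\gamma<1$.

Lemma 5.2 provides an $F\in D_{\rm dif}(G_\gamma)$ with $\gamma_2\equiv\gamma_3$. For this $F$ we have $\gamma_2=G(\sigma):=\phi+\sigma\sqrt{1-2\phi}$, and

$$\frac{dG}{d\sigma}=\nu+h\,(1-\sigma/\nu).$$

If $\gamma<0$, this derivative equals $\nu c(\gamma)$ at $\sigma=0$. Hence $B\sim c(\gamma)m_1$.

If $0\le\gamma<1$, the expansions above give

$$\mathcal S_\xi\,\frac{dG}{d\sigma}=\tfrac32\,\xi\,(13-21\sigma+6\sigma^2)+O(\xi^2).$$

Since $\xi\sim-(\sigma-\gamma)/(1-\gamma)$, it follows that

$$B=-\frac{13-21\gamma+6\gamma^2}{8(1-\gamma)^2}(\sigma-\gamma)^2+O(|\sigma-\gamma|^3).$$

In $[0,1)$ the coefficient vanishes only at $\gamma=(21-\sqrt{129})/12$. Even there $G$ is not constant, for otherwise $\mathcal S$ would give an algebraic solution of (5.4), contrary to Lemma 5.3(i). So $G-\gamma$ vanishes to a finite order $j\ge3$.

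(ii) It suffices to show that $\xi=0$ almost everywhere for large $s$. Then $\sigma=m=\gamma$, and $f=\mu-m$ is linear with slope $\gamma$.

Let $\gamma>1$. In (5.9) we have $\sigma h\to\gamma/(\gamma-1)>0$. So $|\xi|$ is eventually non-decreasing. As it tends to $0$, it eventually vanishes.

Let $\gamma=1$, and put $x=\sigma-1$ and $T=S-2$. By (5.8), $T=\xi P(x,\xi)$, where $P$ is analytic, vanishes at the origin and has gradient $(-6,-9/2)$ there. Near the origin, therefore:

(a) $\xi>0$ and $T>0$ imply $x<0$ and $T\le7\xi|x|$;

(b) $\xi\le0$ and $x\le0$ imply $T\le0$.

By (5.1), $x'=(1+o(1))\xi$ and $T'=-(6+o(1))\xi$.

The set $\{\xi>0\}$ is open by Lemma 5.1. Suppose it has a component $(u_1,u_2)$ with $u_1$ large. Either $u_2=\infty$ or $\xi(u_2)=0$, so $T$ decreases strictly to $0$ on this interval. Thus $T>0$ on $[u_1,u_2)$. By (a) and continuity, $x(u_1)\le0$. Also $\xi(u_1)\le0$, so (b) gives $T(u_1)\le0$, a contradiction.

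Hence eventually $\xi>0$ throughout, or $\xi\le0$ throughout. In both cases integration from $s$ to $\infty$ gives $T=-(6+o(1))x$. In the first case $T>0$, and this contradicts (a). In the second case $x\ge0$ and $5x\le|T|\le C|\xi|(x+|\xi|)$. Then $x\le C'\xi^2$, so $x'\le-C''\sqrt x$. Thus $x$ vanishes from some point on, and so does $\xi$ almost everywhere. □

**Proof of Theorem 3.2.** Since $\partial_S\Gamma\ne0$, the equation $\Gamma=g$ has an analytic solution $S=\mathcal S(\sigma,\xi)$ near $(0,\gamma)$. Consistency gives $\mathcal S(0,\xi)=S_0(\xi)$, so $\mathcal S_\xi(0,\gamma)=S_1(\gamma)\ne0$. The right side of the second equation in (5.3) vanishes at $\sigma=0$, and $\xi\neq0$ near $\gamma$. So (5.3) again has the form (5.9).

As in the previous proof we obtain an $F\in D_{\rm dif}(G_\gamma)$ on which $\Gamma=g$, with $\sigma\sim Ct^\gamma$ and $\gamma_2=G(\sigma)$ for an analytic function $G$.

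Functions that are both analytic and algebraic are preserved under composition and under the implicit function theorem (Bochnak et al. (1998), Sections 2.9 and 8.1). If $G$ were constant, the restriction of $\mathcal S$ to the curve $g=\gamma$ would therefore be an algebraic solution of (5.4). Lemma 5.3(i) excludes this. So $G(\sigma)-\gamma\sim C\sigma^j$ for some $C\ne0$ and $j\ge1$. □

**Proof of Theorem 3.3.** Put $\Lambda:=S-S_*(\gamma,\sigma)$, which tends to $0$. We first show that

$$\Lambda'=(1-3\xi)\Lambda-\big((1-3\gamma_-)S_1(\gamma_-)+o(1)\big)B+O(\bar B^2),\tag{5.10}$$

where $\bar B(s)$ is the supremum of $|B|$ over the levels beyond $s$.

Let $\gamma<1$. Use (5.1) for $S'$, and subtract (5.4) for $S_*$ at the current value of $g$. This gives

$$\Lambda'-(1-3\xi)\Lambda=(1-3\xi)\big[S_*(\gamma,\sigma)-S_*(g,\sigma)\big]-\sigma\xi\big[\partial_\sigma S_*(\gamma,\sigma)-\partial_\sigma S_*(g,\sigma)\big].$$

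Since $\sigma\xi\to0$, Lemma 5.3(ii) yields (5.10).

Let $\gamma>1$ and $x=\sigma-\gamma$. Then $B=x+(1-\sigma)\xi+O(\xi^2)$. So $x'=\sigma\xi=\ell\cdot(x-B)$ with $\ell(s)\to\gamma/(\gamma-1)>0$. Since $x$ is bounded,

$$x(s)=\int_s^\infty\ell(u)B(e^u)\exp\Big(-\int_s^u\ell\Big)du.$$

Hence $|x|+|\xi|=O(\bar B)$. Here $\Lambda=S-2+6x$, and (5.1) gives $\Lambda'=(1-3\xi)\Lambda-6B+O(x^2+\xi^2)$. This proves (5.10).

(ii) We have $1-3\xi\to1-3\gamma_->0$, and $\Lambda$ is bounded. Solving (5.10) from $\infty$ and using dominated convergence,

$$t^{-\rho}\Lambda\to\frac{(1-3\gamma_-)S_1(\gamma_-)}{1-3\gamma_--\rho}\,b.$$

Also $S_*(g,\sigma)-S=(S_1(\gamma_-)+o(1))B-\Lambda$ and $S_1(\xi)/\lambda(\xi)=(1-\xi)/(2(1-2\xi))$. Together these give the claim.

(i) If $B$ eventually vanishes, then (5.10) and boundedness force $\Lambda=0$. Hence $\Delta_*=0$.

Conversely, let $S=S_*(g,\sigma)$ for large $s$. If $\gamma<1$, then $g$ is an analytic function of $(\sigma,S)$, because $\partial_gS_*\ne0$. Comparing (5.1) with (5.4) gives $\partial_gS_*\cdot g'=0$, so $g=\gamma$.

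If $\gamma>1$, then $S_*=2+6(1-\sigma)\xi+O(\xi^2)$, as in (5.8). Lemma 5.2 gives $\xi'=(\gamma/(\gamma-1)+o(1))\xi$. So $\xi$ eventually vanishes, and $g=\sigma=\gamma$. □

**Proof of Corollary 3.1.** By (2.1), $\partial_S\gamma_3=1/\lambda(\gamma)$ at $P_\gamma$. Hence $\gamma_2-\gamma_3=(1/\lambda(\gamma)+o(1))(\mathcal S-S)$, with $\mathcal S$ from (5.7). Write

$$\mathcal S-S=(\mathcal S-S_*)+(S_*-S).$$

The first term is analytic in $(\sigma,\xi)$ and vanishes at $\sigma=0$. So its ratio to $m_1$ has a limit that depends only on $\gamma$. Theorem 3.3(ii) applies to the second term with $\rho=\gamma$. Hence $(\gamma_2-\gamma_3)/m_1\to A(\gamma)+R(\gamma,\gamma)\beta$ for some constant $A(\gamma)$. For the blind spot of Theorem 3.1 we have $\beta=c(\gamma)$ and the limit is $0$. This identifies $A(\gamma)$. □

**Proof of Theorem 4.1.** Let $\Xi(q,z)$ be the value of $\Psi$ at the moments $(qz_1,q^2z_2,q^3z_3)$. Only $\sigma=q\sqrt{z_2-z_1^2}$ depends on $q$. So $\Xi$ is twice continuously differentiable near $(\gamma_+,z_\infty)$, where $z_\infty=\mathrm E(Z,Z^2,Z^3)$. Define

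$$V_\Psi^2:=\mathrm{Var}\{\nabla_z\Xi(\gamma_+,z_\infty)\cdot(Z,Z^2,Z^3)\}.\tag{5.11}$$

We work on the events of Lemma 5.4. All estimates are uniform in $k$.

Put $s_0=\log(N/k)$, which tends to infinity. Let $s^*$ be the $(k+1)$-th largest of the $N$ exponential variables that generate the resample. By (5.6), $\sqrt k(s^*-s_0)$ has bounded moments of all orders. So the event $H=\{|s^*-s_0|\le1\}$ fails with probability $O(k^{-2})$.

Given $s^*$, we have $D^*=\Xi(f'(s^*),\bar Z)$, where $\bar Z$ is the average of $k$ independent copies of $(Z_{n,s^*},Z_{n,s^*}^2,Z_{n,s^*}^3)$. Let $z^*$ be its conditional mean. On $H$ we have $e^{s^*}/n=O(n^{-\epsilon}/k)$. By Lemma 5.4, each moment of $Z_{n,s^*}$ is within $o(k^{-1/2})$ of that of $Z_{s^*}$, and it converges to that of $Z$. Therefore, on $H$,

$$\Xi(f'(s^*),z^*)=\Psi[e^{s^*}]+o(k^{-1/2}),\qquad\mathrm E^*(|\bar Z-z^*|^4\mid s^*)=O(k^{-2}).$$

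Put $Y=\mathbf 1_H\,\nabla_z\Xi(f'(s^*),z^*)\cdot(\bar Z-z^*)$. Then

$$\mathrm E^*Y=0,\qquad k\,\mathrm E^*Y^2\to V_\Psi^2,\qquad\mathrm E^*Y^4=O(k^{-2}).$$

For a small fixed $\eta$, the event $H'=H\cap\{|\bar Z-z^*|\le\eta\}$ fails with probability $O(k^{-2})$. On $H'$ we have $|D^*|\le1$ and, by Taylor's theorem,

$$D^*=\Psi[e^{s^*}]+Y+O(|\bar Z-z^*|^2)+o(k^{-1/2}).$$

Next, $\sigma'\to0$ and $S'\to0$ by (5.1). Also $\xi'=\nu^2(f'/m-1+\xi)\to0$, because $m/f'=\mathrm EZ_s\to1/(1-\gamma_-)$. Hence $\Psi[e^{s^*}]-\Psi[e^{s_0}]=o(1)\,|s^*-s_0|$ on $H$.

Off $H'$ the truncated statistic is bounded, and $\mathrm E^*(Y^2\mathbf 1_{H'^c})=O(k^{-2})$ by the Cauchy–Schwarz inequality. Altogether

$$\mathrm E^*\big(D^*\mathbf 1(|D^*|\le1)-\Psi[N/k]-Y\big)^2=o(1/k).$$

Since $\mathrm E^*(\Psi[N/k]+Y)^2=\Psi[N/k]^2+(V_\Psi^2+o(1))/k$, the first claim follows from the triangle inequality in $L^2$. For the second claim, repeat the argument with $Z_s$ in place of $Z_{n,s}$. □

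**Proof of Theorem 4.2.** Take $\Psi=g-\Gamma$. As $\partial_S\Gamma\ne0$, the polynomial in (5.11) has degree three, so $V_\Psi^2>0$. On a blind spot $\Psi[t]=0$ for large $t$. Theorem 4.1 gives $Q(n_i,k)\sim V_\Psi^2/k$ uniformly, so $k_i^*\sim n_i/\log n_i$ in probability.

It follows that $\hat\rho_n\to-\infty$. The ratio $r$ of DHPP then tends to $1/2$ if $\gamma>0$, and to $1-\sqrt{(1-\gamma)/(1-2\gamma)}$ if $\gamma<0$. So their factor satisfies $\log C_n=O_p(1)$. For any such factor $C_n^{1/(1-2\hat\rho_n)}\to1$, and

$$\hat k_0\sim\frac{n\log n_2}{(\log n_1)^2}\sim\frac{n}{L\log n}.$$

For $s=\log(n/(k+1))$ we have exactly $f'(s)^j\,\mathrm E^*Z_{n,s}^j=\frac k{k+1}M_n^{(j)}(k)$. By Lemma 5.4,

$$\hat\gamma_{n,2}(k)-\gamma=B(n/(k+1))+O_p(k^{-1/2}(\log n)^3)$$

uniformly in $\sqrt n\le k\le n/\log n$. Since $L>1$, we may insert $k=\hat k_0$, and (4.1) gives the result. □

**Proof of Corollary 4.1.** By Theorem 4.1 and Corollary 3.1, $k_i^*$ is asymptotic in probability to the right side of (4.2), with $n_i$, $\bar V^2$, $\gamma$ and $CR(\gamma,\gamma)(\beta-c(\gamma))$ in place of $n$, $V^2$, $\rho$ and $b$. For $k_0(n)$ we have $b=C\beta$. Since $n_1^2/n_2\sim n$, the claim follows. □

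**Proof of Theorem 4.3.** By Lemma 5.3 and the definition of $S_*$, the function $\Psi=g-\Gamma_*$ is analytic near $P_\gamma$ and vanishes there. We check that $V_\Psi^2=\bar V^2$. To first order at $P_\gamma$, the functions $\Psi$ and $\gamma_2-\gamma_3$ equal $(S_*-S)/\lambda(\gamma_-)$ and $(\mathcal S-S)/\lambda(\gamma_-)$.

If $\gamma>0$, both $S_*$ and $\mathcal S$ equal $2+6(1-\gamma)\xi$ to first order. If $\gamma<0$, both equal $S_0(\xi)$ at $\sigma=0$, and the derivative in $\sigma$ does not enter (5.11) because $\gamma_+=0$. So the variances coincide.

Theorems 3.3(ii) and 4.1 now give, in probability,

$$k_i^*\sim\Big(\frac{\bar V^2(\gamma)}{-2\rho R^2(\gamma,\rho)b^2}\Big)^{1/(1-2\rho)}n_i^{-2\rho/(1-2\rho)},\qquad i=1,2.$$

Hence $\hat\rho_n\to\rho$ and $C_n\to V^2R^2/\bar V^2$. Comparison with (4.2) completes the proof. □

## 6 Example

Let $F$ be uniform on $(0,1)$, so that $\gamma=-1$. Put $y=-\log(1-1/t)$. Given $X>U(t)$, the variable $-\log X$ is standard exponential conditioned to lie in $(0,y)$. Hence

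$$m_1=y-1+\frac y{e^y-1}=\frac y2+\frac{y^2}{12}+O(y^4),\qquad\sigma^2=1-\frac{y^2e^y}{(e^y-1)^2}=\frac{y^2}{12}-\frac{y^4}{240}+O(y^6).$$

This gives $m_1^2/\sigma^2=3+y+\frac7{30}y^2+O(y^3)$, and so

$$B(t)\sim-\frac1{30\,t^2}.$$

By (4.2), $k_0(n)$ is of order $n^{4/5}$.

Corollary 3.1 applies with $\beta=0$, $c(-1)=5\sqrt6-14$ and $R(-1,-1)=1/15$. It yields

$$\gamma_2(t)-\gamma_3(t)\sim\frac{14-5\sqrt6}{30\,t}.$$

Here the statistic of DHPP reports a bias of larger order than the true one. By Theorem 4.1 their $k_i^*$ is of order $n_i^{2/3}$, so $\hat\rho_n\to-1$. Both formulas for $r$ have non-zero limits, so $\hat k_0$ is of order $n^{2/3}$. At such $k$ the truncated mean squared error is of order $n^{-2/3}$, against the optimal $n^{-4/5}$. With $\Gamma_*$, Theorem 4.3 gives $\hat k_0/k_0(n)\to1$.

All our bootstrap results are asymptotic and concern the exact bootstrap expectation. We have not studied finite samples, and Theorem 4.3 leaves open the values $\gamma=0$ and $\gamma=1$.
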